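\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Soft-Switching Region and Conditions for a Pointwise Least Current in a Lossless Dual-Bridge Series Resonant Converter with Nonlinear Switch Capacitance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies complete zero-voltage switching (ZVS) of the dual-bridge series resonant converter when the switches have arbitrary nonlinear output capacitance. The model is a lossless LC tank without magnetizing current, with matched switches in each bridge. It operates above resonance in half-wave symmetric continuous conduction, with one monotone transition per leg in each half-period. Within this model, the gains, powers and frequencies that admit ZVS on all legs are characterized exactly, and every ZVS trajectory with two current zero crossings per period is given in closed form. The main result is that, up to an explicit frequency depending on the energy per cycle, one of these trajectories has the least current \emph{at every instant} among those with the same gain, power and frequency. It therefore minimizes RMS current, peak current and capacitor stress together. It also minimizes the summed turn-off current of each bridge. Additional zero crossings are proved impossible above an explicit load, and there the optimum is global among all ZVS states of the model. For ideal switches the optimum is the known feedforward law with zero commutation angles, and the positive loads below maximum power that admit a global pointwise optimum are identified exactly.
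\end{abstract}

% ==============================================================
\section{Introduction}
% ==============================================================

A dual-bridge series resonant converter (DB SRC) can deliver a given power in many ways, since its duty cycle $d$, shorting time $s$, phase shift $\beta$ and frequency $\omega$ are all adjustable. The design problem stated in \cite[Sec.~2.4]{BGG} is to use this freedom for three purposes: low conduction loss, zero-voltage switching (ZVS), and low turn-off current. That work uses the first harmonic approximation (FHA) to replace these goals by set points for two commutation angles $\sigma$ and $\delta$. Borisevich \cite{Source} later inverted the map to these angles exactly, for ideal switches, by the state-plane method of Oruganti and Lee \cite{Oruganti}.

The closest optimality results are the FHA minimum-current trajectories of Corradini \emph{et al.} \cite{Corradini} and the four-variable modulation of Yaqoob \emph{et al.} \cite{Yaqoob}, which addresses conduction and switching losses together. Han and Corradini \cite{Han} secure a commutation current while keeping the RMS current near its minimum. For the nonresonant dual active bridge with ideal switches, Krismer and Kolar \cite{Krismer} give the minimum conduction loss modulation.

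Real ZVS requires the tank current to move the charge stored in the switch capacitances. Charge and energy conditions for this are developed in \cite{Everts,Kasper,Liu}, time-domain commutation models in \cite{Sommer}, and state-plane ZVS boundaries for a particular resonant modulation in \cite{Ttype}. Describing switching events by capacitor voltage thresholds, as is done below, is the idea of charge control \cite{Hu}.

Two questions remain. The first is which operating points admit complete ZVS under \emph{some} modulation, when nonlinear and possibly overlapping transitions act back on the current. The second is whether the goals of \cite{BGG} can be optimized by a single modulation in the exact model. To my knowledge, earlier work answers neither question, and contains no instant-by-instant optimality theorem.

All results concern the lossless, half-wave symmetric, above-resonance model of Section~\ref{sec:model}. The contributions are:
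\begin{enumerate}
\item A closed form for all ZVS trajectories with two zero crossings per period, and a load bound, sharp for ideal switches, above which no others exist (Theorems~\ref{thm:states} and~\ref{thm:lobes}).
\item The exact region of complete ZVS (Theorem~\ref{thm:region}).
\item Under an explicit frequency condition, a modulation whose current is least at every instant among the two-crossing ZVS states with the same gain, power and frequency (Theorem~\ref{thm:main}).
\item For ideal switches and positive power below the maximum, a necessary and sufficient condition for a least current to exist among all ZVS states (Theorem~\ref{thm:sharp}).
\end{enumerate}
The proofs are in Appendix~A.

% ==============================================================
\section{Converter Topology and Modulation}\label{sec:model}
% ==============================================================

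\subsection{Circuit Description}

Two full bridges on constant voltages $V_{in}$ and $V_{out}$ are joined by a lossless series LC tank and an ideal transformer of ratio $n$. The notation follows \cite{Source}: $G=nV_{out}/V_{in}>0$, $\omega_0=1/\sqrt{LC}$, $Z_0=\sqrt{L/C}$, $F_n=\omega/\omega_0$, and
\[
x=v_C/V_{in},\qquad y=Z_0i_L/V_{in},\qquad \theta=\omega_0t .
\]
The half-period is $\Theta=\pi/F_n$, and $0<\Theta<\pi$ throughout.

Legs 1 and 2 form the primary bridge, and legs 3 and 4 the secondary. Let $\ell_k\in[-1,1]$ be the midpoint voltage of leg $k$, scaled so that the rails are $\pm1$. Its sign is chosen so that positive tank current lowers $\ell_k$ when the leg floats. With weights $(m_1,\dots,m_4)=(1,1,G,G)$,
\begin{equation}\label{eq:dyn}
\frac{dx}{d\theta}=y,\qquad \frac{dy}{d\theta}=v-x,\qquad v=\frac12\sum_{k=1}^4m_k\ell_k .
\end{equation}

\subsection{Leg Transitions}

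The switches of each bridge have ideal antiparallel diodes and a common capacitance curve $C_{oss}$. This curve is either continuous and positive, or identically zero (\emph{ideal switches}). On a DC link $V$, raising a midpoint from $0$ to $U$ takes the charge
\[
Q(U)=\int_0^U\big[C_{oss}(t)+C_{oss}(V-t)\big]\,dt .
\]
Thus $Q(U)+Q(V-U)=2Q_{oss}$, where $Q_{oss}=\int_0^VC_{oss}$. As a function of charge, a transition is therefore antisymmetric about its midpoint, whatever the shape of $C_{oss}$. Put
\[
\kappa_p=\frac{Q_{oss,p}}{CV_{in}},\qquad \kappa_s=\frac{Q_{oss,s}}{nCV_{in}} .
\]
A subscript $k$ on a device quantity means $p$ for $k=1,2$ and $s$ for $k=3,4$. A falling transition driven by the tank current has the form
\begin{equation}\label{eq:ramp}
\ell_k=-\psi_k(x-\xi_k),\qquad |x-\xi_k|\le\kappa_k .
\end{equation}
Here $\xi_k$ is the value of $x$ halfway through the transition. The function $\psi_k$ is odd, nondecreasing, positive on $(0,\infty)$, and equal to $1$ beyond $\kappa_k$. Define
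\begin{equation}\label{eq:chi}
\chi_k(t)=\kappa_k+\int_{\kappa_k}^t\psi_k .
\end{equation}
Then $\chi_k$ is even, convex and 1-Lipschitz, and $\chi_k(t)\ge|t|$ with equality for $|t|\ge\kappa_k$. Ideal switches have $\chi_k(t)=|t|$. Constant capacitance gives $\chi_k(t)=(t^2+\kappa_k^2)/(2\kappa_k)$ for $|t|\le\kappa_k$.

\subsection{Soft-Switched States}

A \emph{soft-switched state} is a solution of \eqref{eq:dyn} with three properties:
\begin{enumerate}
\item The variables $x$, $y$, $\ell_k$ change sign under $\theta\mapsto\theta+\Theta$.
\item The current has finitely many zeros per period and changes sign at each. The closed interval between consecutive zeros is a \emph{lobe}.
\item Each leg falls once per period according to \eqref{eq:ramp}, within one positive lobe. It rises half a period later and otherwise rests on a rail.
\end{enumerate}
For ideal switches a transition is a jump, which may occur at an end of its lobe. Transitions of different legs may overlap. States are identified up to time shift and relabeling of the legs within a bridge. A state is \emph{single-lobe} if it has one lobe per half-period, that is, two zero crossings per period.

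The normalized energy per half-period and the power are
\begin{equation}\label{eq:E}
E=\int_0^\Theta\frac{\ell_1+\ell_2}{2}\,y\,d\theta,\qquad P=2fCV_{in}^2E,
\end{equation}
where $f=\omega/2\pi$. Fixing power and frequency is the same as fixing $E$ and $\Theta$. The gain and the devices are the same in every comparison below.

% ==============================================================
\section{Exact State-Plane Analysis}
% ==============================================================

\subsection{Trajectory in Charge Coordinates}

The \emph{data} of a state are its amplitude $X=\max|x|$ and the four midpoints $\xi_k$. Define
\begin{align}
h(x)&=X^2-x^2+\sum_{k=1}^4m_k\big[X-\chi_k(x-\xi_k)\big],\label{eq:h}\\
T&=\int_{-X}^{X}\frac{dx}{\sqrt{h(x)}} .\label{eq:T}
\end{align}

\begin{theorem}[Steady states]\label{thm:states}
The data of every soft-switched state satisfy $T\le\Theta$ and
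\begin{equation}\label{eq:poly}
\begin{gathered}
X>0,\qquad |\xi_k|\le X-\kappa_k,\\
\xi_1+\xi_2=-G(\xi_3+\xi_4)=E .
\end{gathered}
\end{equation}
A single-lobe state has $T=\Theta$, and $y^2=h(x)$ on its positive lobe.

Conversely, every solution of \eqref{eq:poly} has $T\le\pi$, with equality only if all switches are ideal and all $|\xi_k|=X$. If $T<\pi$, it is the data of exactly one single-lobe state.
\end{theorem}

The constraints are linear, and the single formula \eqref{eq:h} covers every ordering and overlap of the transitions. For given $E$, write
\begin{equation}\label{eq:spread}
\xi_{1,2}=\frac E2\mp a,\qquad \xi_{3,4}=-\frac{E}{2G}\mp b .
\end{equation}
For $X>0$, the constraints become
\begin{equation}\label{eq:box}
\begin{gathered}
0\le a\le X-X_p,\qquad 0\le b\le X-X_s,\\
X_p=\kappa_p+\frac{|E|}2,\qquad X_s=\kappa_s+\frac{|E|}{2G}.
\end{gathered}
\end{equation}
In particular $X\ge X_0:=\max(X_p,X_s)$. The integral \eqref{eq:T} will be written $T(X,a,b)$.

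\subsection{Number of Zero Crossings}

Let $G_-=\min(1,G)$ and $G_+=\max(1,G)$. Let $X_\triangle\ge0$ solve
\begin{equation}\label{eq:Xtri}
X_\triangle(X_\triangle+G_+)=G_-(G_+-G_-)\tan^2\frac\Theta2 ,
\end{equation}
and put
\begin{equation}\label{eq:E3}
E_\triangle(\Theta)=2G_-X_\triangle,\qquad E_3(\Theta)=\min\{2G_-^2,\,E_\triangle\}.
\end{equation}

\begin{theorem}[Zero crossings]\label{thm:lobes}
A soft-switched state has one or three lobes per half-period. Three lobes require $|E|<E_3(\Theta)$, for any capacitance curves. For ideal switches, three-lobe states exist whenever $0<E<E_3(\Theta)$.
\end{theorem}

In particular, every soft-switched state is single-lobe if $G=1$ or if
\begin{equation}\label{eq:load}
P\ge4fC\min(V_{in},nV_{out})^2 .
\end{equation}
In a three-lobe state the pulse of the higher-voltage bridge lies inside that of the other bridge, as in the light-load pattern of the nonresonant converter \cite{Everts}.

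\subsection{Soft-Switching Region}

Let $K_\Theta$ be the set of pairs $(X,\eta)$ with $X>0$ such that, for $E=X\eta$, both $X\ge X_0$ and $T(X,0,0)\le\Theta$ hold.

\begin{theorem}[ZVS region]\label{thm:region}
The set $K_\Theta$ is bounded and convex. A soft-switched state with energy $E$ and half-period $\Theta$ exists if and only if $K_\Theta$ is nonempty and
\begin{equation}\label{eq:Emax}
|E|\le E_{\max}(\Theta):=\max_{(X,\eta)\in K_\Theta}X\eta .
\end{equation}
If both capacitance curves are convex and $\kappa=\max(\kappa_p,\kappa_s)>0$, then $K_\Theta$ is nonempty exactly when
\begin{equation}\label{eq:ceiling}
\Theta\ge\int_{-\kappa}^{\kappa}\frac{dx}{\sqrt{\kappa^2-x^2+\sum_km_k[\kappa-\chi_k(x)]}} .
\end{equation}
\end{theorem}

For constant capacitances with $\kappa_p=\kappa_s=\kappa$, the limit \eqref{eq:ceiling} is $F_n\le\sqrt{1+(1+G)/\kappa}$.

% ==============================================================
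\section{Exact Minimum-Current Inversion}
% ==============================================================

\subsection{Extreme States}

Fix $E>0$. For $X\ge X_0$, let $\Gamma(X)$ denote the data with the largest $a$ and $b$ allowed by \eqref{eq:box}:
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\xi_2&=X-\kappa_p, &\qquad \xi_1&=E-\xi_2,\\
\xi_3&=-X+\kappa_s, & \xi_4&=-E/G-\xi_3 .
\end{aligned}
\end{equation}
One secondary transition starts as the current leaves zero, and one primary transition ends as it returns to zero. Write
\[
T_+(X)=T(X,\,X-X_p,\,X-X_s).
\]
Call $\Gamma(X_0)$ the \emph{nominal state}. In it the two legs of at least one bridge switch together. The function $T_+$ need not be monotone.

\subsection{Least Current}

\begin{theorem}[Least current]\label{thm:main}
Let $E>0$ and
\begin{equation}\label{eq:cond}
T_+(X_0)\le\Theta<\pi .
\end{equation}
Then $T_+(X)=\Theta$ has a smallest solution $X^*\ge X_0$. Let $y^*$ be the current of $\Gamma(X^*)$, and let $y$ be the current of any other single-lobe state with the same $E$ and $\Theta$. With time measured from the positive-going zero crossings,
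\begin{equation}\label{eq:main}
\boxed{\,0<y^*(\theta)<y(\theta)\quad\text{for all }0<\theta<\Theta.\,}
\end{equation}
For each bridge and each $0<r\le2$, the state $\Gamma(X^*)$ also minimizes the sum of $y^r$ over the two turn-off instants of that bridge. If $E\ge E_3(\Theta)$, these conclusions hold among all soft-switched states with the same $E$ and $\Theta$.
\end{theorem}

By \eqref{eq:main}, within this class $\Gamma(X^*)$ minimizes the peak current, the amplitude $X=\frac12\int_0^\Theta y\,d\theta$, and $\int\Phi(|y|)\,d\theta$ for every nondecreasing $\Phi$. The optimal modulation can therefore be computed without choosing a conduction loss model or weighting it against the turn-off terms above.

For the nominal state, the restriction to single-lobe competitors can also be removed at light load.

\begin{corollary}\label{cor:nominal}
For $G\ne1$ and $E>0$ there is $\bar\kappa=\bar\kappa(G,E)>0$ with the following property. For any capacitance curves with $\kappa_p,\kappa_s\le\bar\kappa$, the nominal state satisfies \eqref{eq:main} against every other soft-switched state with its energy and half-period.
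\end{corollary}

\subsection{Comparison with Commutation-Angle Inversion}

Consider ideal switches. In the notation of \cite{Source}, the secondary edges occur at switching angles $\delta$ and $\delta+s$ after the zero crossing. The primary edges occur at $d-\sigma$ and $\pi-\sigma$, and $\beta=\sigma+\delta$. The states $\Gamma(X)$ are those with $\sigma=\delta=0$. The nominal state is the buck or boost map of \cite{Source}, and $X>X_0$ is its low-power mode with additional shorting. The buck and boost maps are also optimal for nonzero set points, in the following sense.

\begin{corollary}\label{cor:angles}
For ideal switches and $E>0$, consider modulations with $\beta\le d$ and $s+\beta\le\pi$, which are Cases 1 and 2 of \cite{Source}. Suppose one of them has commutation angles $\sigma^*,\delta^*\in[0,\pi/2]$, and has $s=0$ or $d=\pi$. Then its current magnitude is least at every instant among those with the same $E$ and $\Theta$ and with $\sigma\ge\sigma^*$, $\delta\ge\delta^*$.
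\end{corollary}

\subsection{Sharpness for Ideal Switches}

Call a soft-switched state $y^\circ$ \emph{globally least} if every soft-switched state $y$ with the same $E$ and $\Theta$ satisfies $|y^\circ|\le|y|$ everywhere after some time shift.

\begin{theorem}[Exact range]\label{thm:sharp}
For ideal switches, $E_{\max}=2G(\sec(\Theta/2)-1)$. For $0<E<E_{\max}$, a globally least state exists if and only if
\begin{equation}\label{eq:range}
E_3(\Theta)\le E\le E_\triangle(\Theta).
\end{equation}
At $E=E_\triangle$ it is the nominal state. Elsewhere in \eqref{eq:range} it is the only state $\Gamma(X)$ with half-period $\Theta$.
\end{theorem}

% ==============================================================
\section{Controller Architecture}
% ==============================================================

Theorem~\ref{thm:main} supplies a feedforward map that includes the dead-time intervals. Given $(G,P,f)$ satisfying \eqref{eq:cond}:
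\begin{enumerate}
\item Find $E$ from \eqref{eq:E}. Starting at $X^{(0)}=X_0$, iterate
\begin{equation}\label{eq:iter}
X^{(i+1)}=\Theta\,X^{(i)}/T_+(X^{(i)}).
\end{equation}
The iterates converge monotonically to $X^*$, even if other roots exist (Appendix~A).
\item Compute the midpoints from \eqref{eq:Gamma}, and put $\theta(x)=\int_{-X^*}^xh^{-1/2}$.
\item Turn off the outgoing switch of leg $k$ at $\theta(\xi_k-\kappa_k)$. Turn on the incoming switch between $\theta(\xi_k+\kappa_k)$ and $\Theta$.
\end{enumerate}
For constant capacitances $h$ is piecewise quadratic, so these times are finite sums of arcsines.

The turn-on window of leg 2 has zero width at the optimum. A reserve is obtained by enlarging $\kappa_p,\kappa_s$ in \eqref{eq:box} and \eqref{eq:Gamma} only. The proof of Theorem~\ref{thm:main} then applies unchanged to the states that have this reserve.

% ==============================================================
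\section{Numerical Results}
% ==============================================================

Table~\ref{tab:ex} evaluates the nominal state for the tank of \cite{Source}, with $L=31\,\mu$H and $C=8.2\,$nF, at $G=1/2$ and $E=1$. The entries come from the closed forms and are not used in any proof. With constant capacitances and $\kappa_p=\kappa_s=0.05$, the function $h$ is even and equals
\[
\begin{cases}
2.2275-11x^2, & 0\le x\le0.05,\\
2.5025-(x+0.5)^2, & 0.05\le x\le0.95,\\
0.2275-4(x-1)-11(x-1)^2, & 0.95\le x\le1.05 .
\end{cases}
\]
Since $E\ge2G^2$, each column describes a globally least state at its own frequency. The switch charge raises that frequency by 9\%, and the transition times differ between legs by a factor of about four.

\begin{table}[t]
\centering
\caption{Nominal state for $G=1/2$, $E=1$}
\label{tab:ex}
\begin{tabular}{lcc}
\toprule
 & ideal & $\kappa_p=\kappa_s=0.05$\\
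\midrule
Amplitude $X$ & 1.000 & 1.050\\
Peak of $y$ & 1.414 & 1.492\\
Half-period $\Theta$ & 2.462 & 2.258\\
Frequency (kHz) & 403 & 439\\
Transition of leg 1 (ns) & 0 & 34\\
Transitions of legs 2--4 (ns) & 0 & 147\\
\bottomrule
\end{tabular}
\end{table}

% ==============================================================
\section{Conclusion}
% ==============================================================

For the model of Section~\ref{sec:model}, the results are as follows.
\begin{enumerate}
\item Complete ZVS with nonlinear switch capacitance is possible exactly in the region \eqref{eq:Emax}.
\item Under \eqref{eq:cond}, conduction loss and summed turn-off current have a common minimizer among single-lobe states, and its current is least at every instant. For $E\ge E_3$ there are no other competitors.
\item For ideal switches, the zero-angle law of \cite{Source} supplies the globally least state wherever one exists with $0<E<E_{\max}$.
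\end{enumerate}
Losses are evaluated here on the lossless waveform. Magnetizing current, asymmetric modulation, idle intervals and closed-loop stability are not treated. For nonideal switches, \eqref{eq:cond} is proved sufficient but is not claimed to be necessary.

% ==============================================================
\onecolumn
\appendices
\section{Exact Analysis of Soft-Switched States}
% ==============================================================

\subsection{Symmetries}

The map $(x,y,\ell_k)(\theta)\mapsto(-x,y,-\ell_k)(-\theta)$ preserves soft switching and changes the sign of $E$. Exchanging the bridges and dividing $x$ and $y$ by $G$ replaces $(G,E,\kappa_p,\kappa_s)$ by $(1/G,-E/G^2,\kappa_s/G,\kappa_p/G)$. Both maps preserve $\Theta$. They allow the assumption $G\le1$, $E\ge0$ where it is convenient.

\subsection{Proof of Theorem~\ref{thm:states}}

The falling transition of leg $k$ occupies $[\xi_k-\kappa_k,\xi_k+\kappa_k]\subset[-X,X]$. Its rising transition ends at $x=-\xi_k-\kappa_k$. From then on $\ell_k=1$ until the fall begins at $x=\xi_k-\kappa_k$. The fall contributes nothing to $\int\ell_k\,dx$, because $\psi_k$ is odd. Hence $\int\ell_ky\,d\theta=2\xi_k$ over a half-period, and $E=\xi_1+\xi_2$. The integral of $vy$ over a half-period is the change of $(x^2+y^2)/2$, which is zero. Thus $\sum m_k\xi_k=0$, and \eqref{eq:poly} follows.

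For any solution of \eqref{eq:poly}, the sum in \eqref{eq:h} is concave in $x$. At $x=\pm X$ it equals $\pm\sum m_k\xi_k=0$. Consequently
\begin{equation}\label{eq:hbounds}
X^2-x^2\le h(x)\le X^2-x^2+(2+2G)X,\qquad |x|\le X .
\end{equation}
This gives $T\le\pi$. Equality requires each $\chi_k(x-\xi_k)$ to be affine on $[-X,X]$, which means $\kappa_k=0$ and $|\xi_k|=X$.

On a positive lobe, $x$ is increasing and $d(y^2)/dx=2(v-x)$. Each leg that falls in this lobe contributes $-m_k\psi_k(x-\xi_k)$ to this derivative, exactly as it does to $h'$. Each other leg contributes a constant. Therefore $h-y^2$ is a concave function of $x$. It is nonnegative at both ends of the lobe, so $y^2\le h$ throughout. The positive lobes of one period have total duration $\Theta$, and their $x$-ranges cover $[-X,X]$. Hence $\Theta\ge T$. In a single-lobe state all legs fall in the same lobe, so $y^2=h$ and $\Theta=T$.

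Conversely, define $x(\theta)$ by $\theta=\int_{-X}^xh^{-1/2}$, and put $y=\sqrt{h(x)}$ and $\ell_k=-\psi_k(x-\xi_k)$. These solve \eqref{eq:dyn} on $(0,T)$ and join $(-X,0)$ to $(X,0)$, with all four transitions completed. Their half-wave symmetric extension is the required state, and it is unique by the preceding paragraph. \qed

Three properties of $T$ will be used repeatedly.
\begin{itemize}
\item[(T1)] $T$ is continuous in the data. To see this, substitute $x=X\zeta$. By \eqref{eq:hbounds} the integrand is dominated by $(1-\zeta^2)^{-1/2}$.
\item[(T2)] $T\to\pi$ as $X\to\infty$, uniformly in the midpoints. This also follows from \eqref{eq:hbounds}.
\item[(T3)] For fixed $E$ and $X$, the function $T(X,a,b)$ is strictly increasing in $a$ and in $b$. Indeed, $\chi(t-a)+\chi(t+a)$ is nondecreasing in $a\ge0$ by convexity, and it is strictly increasing at $t=0$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lobes}}

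\subsubsection{One lobe}
Consider a positive lobe of duration $t$ whose transitions have total weight $M$. Let $R$ be the value of $v-x$ at its start, before its transitions. Let $R'$ be the value of $x-v$ at its end, after them. Both are positive, because $dy/d\theta=v-x$ is strictly decreasing on the lobe and has mean zero.

The increase of $x$ over the lobe is $R+R'-M$. With $z=x+jy$, equation \eqref{eq:dyn} gives $d[(z-v)e^{j\theta}]=-e^{j\theta}dv$. Here $-dv$ is a nonnegative measure of mass $M$. Integrating gives
\begin{equation}\label{eq:lobe}
|R+R'e^{jt}|\le M<R+R' .
\end{equation}
The left inequality is an equality if $v$ makes a single jump. Negative lobes obey the same relations by symmetry.

For later use, take ideal switches, $G\le1$ and $E>0$, and put $Y=E/(2G)$. For $G<1$, the interior of the nominal lobe consists of arcs of radii $1-G+Y$ and $G+Y$, separated by one jump of size $1$. Its duration $\Theta_\triangle=T_+(X_0)$ therefore satisfies
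\begin{equation}\label{eq:tri}
\cos^2\frac{\Theta_\triangle}{2}=\frac{G(1-G)}{(G+Y)(1-G+Y)} .
\end{equation}
This also holds for $G=1$, where $\Theta_\triangle=\pi$. Comparison with \eqref{eq:Xtri} shows that $\Theta_\triangle-\Theta$ has the same sign as $E-E_\triangle(\Theta)$.

\subsubsection{Classification}
Since $t<\pi$, \eqref{eq:lobe} forces $M>0$, so every lobe contains a transition. A half-period has four transitions and an odd number of lobes. It therefore has one or three lobes.

Suppose there are three. Start with a positive lobe that contains two transitions. Denote the durations by $t_1,t_2,t_3$ and the weights by $M_1,M_2,M_3$. Denote the radii at the successive zeros by $R_0,R_1,R_2,R_0$. By \eqref{eq:lobe},
\[
R_1+R_2\cos t_2\le M_2,\qquad R_0+R_2\cos t_3\le M_3 .
\]
Since $t_2+t_3<\pi$, we have $\cos t_2+\cos t_3>0$. Adding the two inequalities gives $M_1<R_0+R_1<M_2+M_3$. The weights of the legs are $1,1,G,G$. Hence $G\ne1$, and the first lobe contains both legs of the lower-voltage bridge. In particular $E_3>0$, which settles the case $E=0$.

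Assume now $G<1$ and $E>0$, so that $(M_1,M_2,M_3)=(2G,1,1)$. One primary leg rises in lobe 2 and the other falls in lobe 3. Thus $u=(\ell_1+\ell_2)/2$ is zero in lobe 1. In lobes 2 and 3, $v=u-G$, and the derivative of $(x+G)^2+y^2$ is $2uy$. Moreover, $v=-G$ at the start of lobe 2 and at the end of lobe 3. It follows that
\begin{equation}\label{eq:E3lobe}
2E=R_0^2-R_1^2 .
\end{equation}

\subsubsection{The bound $E<2G^2$}
If $E\ge2G^2$, then $|R_0+R_1e^{jt_1}|^2\le4G^2\le R_0^2-R_1^2$, and so $R_0\cos t_1\le-R_1$. Lobes 3 and 2 give $R_2+R_0\cos t_3\le1<R_1+R_2$, and so $R_0\cos t_3<R_1$. Then $\cos t_1+\cos t_3<0$, contradicting $t_1+t_3<\pi$.

\subsubsection{The bound $E<E_\triangle$}
We now know that $Y=E/(2G)<G$. Write $R_0+R_1=2\nu G$, where $\nu>1$. By \eqref{eq:E3lobe}, $R_0=\nu G+Y/\nu$ and $R_1=\nu G-Y/\nu$. From $(R_0+R_1)\cos(t_1/2)\le|R_0+R_1e^{jt_1}|\le2G$ we obtain
\begin{equation}\label{eq:t1}
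\cos(t_1/2)\le1/\nu .
\end{equation}

By \eqref{eq:lobe} and continuity, there are $s_2\in(0,t_2]$ and $s_3\in(0,t_3]$ for which
\[
w_0=R_2+R_0e^{js_3},\qquad w_1=R_2+R_1e^{-js_2}
\]
have modulus $1$. Seen from the point $R_2$, the directions to $0,w_0,w_1$ are separated by the angles $\pi-s_3$, $s_2+s_3$ and $\pi-s_2$. All three are less than $\pi$, so $R_2$ lies in the triangle with these vertices. Write $R_2=\lambda_0w_0+\lambda_1w_1$ with $\lambda_i\ge0$ and $\lambda_0+\lambda_1\le1$. Then
\[
R_0^2-R_1^2=(\lambda_1-\lambda_0)|w_0-w_1|^2,\qquad R_1=|R_2-w_1|\le1-(\lambda_1-\lambda_0).
\]
These relations give $R_1<1$ and
\[
\frac{R_0^2-R_1^2}{1-R_1}\le|w_0-w_1|^2=(R_0+R_1)^2-4R_0R_1\cos^2\frac{s_2+s_3}{2}.
\]
Solving for the cosine,
\[
\cos^2\frac{s_2+s_3}{2}\le\frac{(R_0+R_1)(2-R_0-R_1)}{4R_0(1-R_1)}
=\frac{\nu G}{\nu G+Y/\nu}\cdot\frac{1-\nu G}{1-\nu G+Y/\nu}.
\]
The left side is positive, so $\nu G<1$. The first factor is at most $\nu G/(G+Y)$, because $(\nu-1)(G-Y/\nu)\ge0$. The second is at most
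\[
\frac{1-G}{1-G+Y/\nu}\le\frac{\nu(1-G)}{1-G+Y}.
\]
Combining these bounds with \eqref{eq:t1} and \eqref{eq:tri} yields
\[
\cos^2\frac\Theta2<\cos^2\frac{t_1}2\,\cos^2\frac{s_2+s_3}2\le\cos^2\frac{\Theta_\triangle}2 .
\]
Hence $\Theta>\Theta_\triangle$, that is, $E<E_\triangle(\Theta)$.

\subsubsection{Existence for ideal switches}
Let $G<1$ and $0<E<E_3(\Theta)$, so that $Y<G$ and $\Theta_\triangle<\Theta$. For small $\varepsilon>0$ choose
\[
R_1=G-Y+\varepsilon,\qquad R_0=\sqrt{R_1^2+2E},\qquad 1-R_1<R_2<1+R_1 .
\]
The triples $(R_0,R_1,2G)$, $(R_1,R_2,1)$ and $(R_2,R_0,1)$ satisfy the strict triangle inequalities. Each therefore defines a lobe made of two intersecting circular arcs, with duration given by equality in \eqref{eq:lobe}. With $v$ taking the successive values $G,-G,1-G,-G$, these lobes join $x=G-R_0$ to $x=R_0-G$. They form a half-wave symmetric trajectory of energy $E$ in which every jump has the required direction.

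As $R_2\downarrow1-R_1$, the total duration tends to a limit, and this limit tends to $\Theta_\triangle$ as $\varepsilon\to0$. As $R_2\uparrow1+R_1$, we have $t_2\to\pi$. So for every small $\varepsilon$, some $R_2$ gives total duration $\Theta$. Note also that $t_1\to0$ as $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:region}}

\begin{lemma}\label{lem:convex}
In the coordinates $(X,\eta_1,\dots,\eta_4)$ with $\eta_k=\xi_k/X$, the set of data that satisfy $T\le\Theta$ and \eqref{eq:poly} for some $E$ is convex.
\end{lemma}

\begin{proof}
The constraints $|\eta_k|\le1-\kappa_k/X$ and $\sum m_k\eta_k=0$ are convex. The function $\chi_k$ is the supremum of its supporting lines. Their intercepts are nonnegative, since $\chi_k(t)\ge|t|$ and the slopes lie in $[-1,1]$. Thus $\chi_k(Xt)/X$ is a supremum of functions $At+B/X$ with $B\ge0$, and is jointly convex in $(X,t)$. For each $\zeta\in(-1,1)$,
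\[
H(\zeta)=\frac{h(X\zeta)}X=X(1-\zeta^2)+\sum_km_k\left[1-\frac{\chi_k(X(\zeta-\eta_k))}{X}\right]
\]
is therefore positive and concave in the coordinates.

Put $N(H)=(\int_{-1}^1H^{-1/2}d\zeta)^{-2}$. The reverse Minkowski inequality \cite{HLP} states that $N(H_1+H_2)\ge N(H_1)+N(H_2)$ for positive functions. Since $N$ is also increasing and homogeneous of degree one, $N(H)$ is concave in the coordinates. Finally, $T\le\Theta$ is equivalent to $N(H)\ge X/\Theta^2$.
\end{proof}

The set $K_\Theta$ is the linear section $\eta_1=\eta_2=\eta/2$, $\eta_3=\eta_4=-\eta/(2G)$ of this set. It is therefore convex. It is bounded by (T2) and $|\eta|\le2$, and it is symmetric in $\eta$. By (T1), its part with $X\eta\ge c$ is compact for each $c>0$. So if $K_\Theta$ is nonempty, $X\eta$ attains a maximum on it and takes exactly the values in $[-E_{\max},E_{\max}]$.

A soft-switched state satisfies $T(X,0,0)\le T(X,a,b)\le\Theta$, by (T3) and Theorem~\ref{thm:states}. Hence $(X,E/X)\in K_\Theta$. Conversely, suppose $(X,E/X)\in K_\Theta$. Increase $X$ at fixed $E$ until $T(X,0,0)=\Theta$, which is possible by (T1) and (T2). Theorem~\ref{thm:states} then supplies a state.

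By convexity and symmetry, $K_\Theta$ is nonempty exactly when it contains a point $(X,0)$, where necessarily $X\ge\kappa$. If $C_{oss}$ is convex, then $C_{oss}(U)+C_{oss}(V-U)$ is nondecreasing for $U\ge V/2$, so $\psi_k$ is concave on $(0,\infty)$. The even function $2\chi_k(t)-t\psi_k(t)$ then has derivative $\psi_k-t\psi_k'\ge0$ for $t>0$. It equals $X$ at $t=X$. Hence
\[
\frac{\partial}{\partial X}\,\frac{X-\chi_k(X\zeta)}{X^2}
=\frac{2\chi_k(X\zeta)-X\zeta\,\psi_k(X\zeta)-X}{X^3}\le0 .
\]
At $E=0$, the function $T(X,0,0)=\int_{-1}^1[h(X\zeta)/X^2]^{-1/2}d\zeta$ is therefore nondecreasing. Its value at $X=\kappa$ is the integral in \eqref{eq:ceiling}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on the following comparison principle.

\begin{lemma}\label{lem:compare}
Let $(X^*,a^*,b^*)$ and $(X,a,b)$ satisfy \eqref{eq:box} for the same $E$. Suppose that
\[
\Delta=X-X^*\ge0,\qquad a\le a^*+\Delta,\qquad b\le b^*+\Delta .
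\]
\begin{itemize}
\item[(i)] If $|x^*|\le X^*$ and $|x-x^*|\le\Delta$, then $h(x)\ge h^*(x^*)$. The inequality is strict if $\Delta>0$ and $|x^*|<X^*$.
\item[(ii)] If both single-lobe states have half-period $\Theta$, then $y(\theta)\ge y^*(\theta)$ on $(0,\Theta)$, strictly if $\Delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $D=x-x^*$. Then
\[
X^2-x^2=(X^*-x^*+\Delta-D)(X^*+x^*+\Delta+D)\ge X^{*2}-x^{*2},
\]
with strict inequality in the stated case. The primary bridge contributes
\[
2X-\chi_p(x-E/2+a)-\chi_p(x-E/2-a)
\]
to $h$. Replacing $a$ by $a^*+\Delta$ cannot increase this expression, by convexity. After the replacement, the two arguments differ from their starred values by $D+\Delta$ and $D-\Delta$. Since $\chi_p$ is 1-Lipschitz, the sum of the two $\chi_p$ terms exceeds its starred value by at most $|D+\Delta|+|D-\Delta|=2\Delta$. This equals the increase of $2X$, so the primary contribution is at least its starred value. The same argument applies to the secondary bridge.

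(ii) Fix $\theta\in(0,\Theta)$ and let $\xi=x^*(\theta)$. By (i),
\[
\int_{-X}^{\xi-\Delta}\frac{dx}{\sqrt{h(x)}}=\int_{-X^*}^{\xi}\frac{dt}{\sqrt{h(t-\Delta)}}\le\theta,
\qquad
\int_{\xi+\Delta}^{X}\frac{dx}{\sqrt{h(x)}}=\int_{\xi}^{X^*}\frac{dt}{\sqrt{h(t+\Delta)}}\le\Theta-\theta .
\]
The first inequality says that the unstarred state has reached $\xi-\Delta$ by time $\theta$. Since its lobe also ends at $\Theta$, the second says that it has not passed $\xi+\Delta$. Hence $|x(\theta)-x^*(\theta)|\le\Delta$. Applying (i) once more gives
\[
y(\theta)^2=h(x(\theta))\ge h^*(x^*(\theta))=y^*(\theta)^2,
\]
strictly if $\Delta>0$.
\end{proof}

\subsubsection{Current}
The smallest root $X^*$ exists by (T1), (T2) and \eqref{eq:cond}. Let $(X,a,b)$ be a single-lobe competitor. By (T3),
\[
T_+(X_0)\le\Theta=T(X,a,b)\le T_+(X).
\]
So $T_+=\Theta$ has a root in $[X_0,X]$, and $X\ge X^*$. If $X=X^*$, then (T3) forces the competitor to be $\Gamma(X^*)$. Otherwise $\Delta>0$, and \eqref{eq:box} gives $a\le X-X_p=a^*+\Delta$ and $b\le X-X_s=b^*+\Delta$. Lemma~\ref{lem:compare}(ii) now gives \eqref{eq:main}.

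\subsubsection{Turn-off currents}
The primary switches turn off at $x=c\pm a$, where $c=E/2-\kappa_p$. The function $F=h^{r/2}$ is concave on $[-X,X]$, because $h$ is concave and $0<r\le2$. The points $c\pm(a^*+\Delta)$ lie in this interval, since they are the turn-off points of $\Gamma(X)$. Concavity and Lemma~\ref{lem:compare}(i) give
\[
F(c-a)+F(c+a)\ge F(c-a^*-\Delta)+F(c+a^*+\Delta)\ge F^*(c-a^*)+F^*(c+a^*).
\]
The secondary bridge is treated in the same way. The last assertion of the theorem follows from Theorem~\ref{thm:lobes}. \qed

\subsubsection{Convergence of the iteration \eqref{eq:iter}}
Let $h_X$ belong to $\Gamma(X)$. By Lemma~\ref{lem:compare}(i), $h_X(X\zeta)$ is nondecreasing in $X$. So $T_+(X)/X=\int_{-1}^1h_X(X\zeta)^{-1/2}d\zeta$ is nonincreasing, and the continuous map $X\mapsto\Theta X/T_+(X)$ is nondecreasing. This map fixes $X^*$, and by \eqref{eq:cond} it does not decrease $X_0$. The iterates therefore converge monotonically to a fixed point in $[X_0,X^*]$, which must be $X^*$.

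\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:nominal}]
Take $G<1$. It suffices to prove that $\Theta=T_+(X_0)$ is at most the number $\Theta_\triangle$ in \eqref{eq:tri}. Then $E\ge E_\triangle(\Theta)\ge E_3(\Theta)$, and Theorem~\ref{thm:main} applies.

For small charges, $X=X_0=E/(2G)+\kappa_s$. The transition of leg 1 is then near $(2G-1)X$ and is disjoint from the transitions at the two ends. The ideal nominal trajectory of the same amplitude is
\[
h_0(x)=X^2-x^2+2\min\{(1-G)(X+x),\,G(X-x)\},
\]
and by \eqref{eq:tri} its duration is $\Theta_\triangle+O(\kappa_s)$. Integrate $h'=2(v-x)$ inward from each end, using that $\psi_k$ is odd and nondecreasing. This gives
\[
\begin{aligned}
h(x)&\ge h_0(x)+2G\min\{X+x,\,2\kappa_s\} &&\text{for } x\le\xi_1-\kappa_p,\\
h(x)&\ge h_0(x)+\min\{X-x,\,2\kappa_p\} &&\text{for } x\ge\xi_1+\kappa_p .
\end{aligned}
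\]
Also $h_0(x)\le(2X+2)(X-|x|)$. The end intervals of lengths $2\kappa_s$ and $2\kappa_p$ therefore save a time of at least $c(\sqrt{\kappa_s}+\sqrt{\kappa_p})$ relative to $h_0$, with $c>0$. The interval $|x-\xi_1|\le\kappa_p$ takes time $O(\kappa_p)$ by \eqref{eq:hbounds}. All constants depend only on $G$ and $E$. Hence
\[
T_+(X_0)\le\Theta_\triangle-c\big(\sqrt{\kappa_p}+\sqrt{\kappa_s}\big)+O(\kappa_p+\kappa_s)\le\Theta_\triangle
\]
when both charges are small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:angles}]
For each modulation considered, $y(0)=y(\Theta)=0$, and $v$ is nonincreasing on $(0,\Theta)$. Thus $-y''-y$ is a nonnegative measure. The Dirichlet Green function of this operator is positive for $\Theta<\pi$, and $y\not\equiv0$. So $y>0$ on $(0,\Theta)$, and the state is single-lobe.

Put $\hat\sigma=\sigma/F_n$ and $\hat\delta=\delta/F_n$. The first and last arcs have centers $\pm(1+G)$ and radius $X+1+G$. Hence
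\[
a=(X+1+G)\cos\hat\sigma-1-G-\frac E2,\qquad b=(X+1+G)\cos\hat\delta-1-G-\frac E{2G}.
\]
With $\Delta=X-X^*$, the angle constraints give $a\le a^*+\Delta\cos\hat\sigma^*$ and $b\le b^*+\Delta\cos\hat\delta^*$. Both cosines are positive, and one of $a^*,b^*$ is zero. Since $a,b\ge0$, this forces $\Delta\ge0$. Lemma~\ref{lem:compare}(ii) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Assume $G\le1$ and $E>0$, and put $\tau=\Theta/2$.

\subsubsection{Maximum energy}
Suppose both secondary legs fall together at the state $z_s$, and the primary legs fall at times $\tau+\varphi\mp\alpha\in(0,\Theta)$ later, where $\alpha\ge0$. Integrating $dz/d\theta=-j(z-v)$ and imposing half-wave symmetry, as in \cite{Source}, gives
\[
\cos\alpha\,e^{j\varphi}=(1-z_s)\cos\tau+jG\sin\tau .
\]
The energy absorbed by the secondary is $E=-2G\operatorname{Re}z_s$. With $J=\operatorname{Im}z_s$, we obtain
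\begin{equation}\label{eq:closure}
\cos\alpha\cos\varphi=\Big(1+\frac E{2G}\Big)\cos\tau,\qquad J\cos\tau=G\sin\tau-\cos\alpha\sin\varphi .
\end{equation}
Between edges the current is a sinusoidal arc of duration less than $\pi$. So if it is positive at all these edges, the trajectory is a single-lobe soft-switched state.

The proof of Theorem~\ref{thm:region} shows that every attainable $E$ is attained with $a=b=0$. By \eqref{eq:closure}, $E\le2G(\sec\tau-1)$. Equality holds at $\alpha=\varphi=0$, where the edge currents $G\tan\tau$ and $\tan\tau$ are positive. This proves the formula for $E_{\max}$.

\subsubsection{The range $E_3\le E\le E_\triangle$}
By \eqref{eq:tri}, condition \eqref{eq:cond} is equivalent to $E\le E_\triangle$. Theorem~\ref{thm:main} therefore gives a globally least state, which is nominal when $E=E_\triangle$.

Let $E<E_\triangle$, and suppose $T_+=\Theta$ had two roots $X_1<X_2$. Then $X_1>X_0$. In the coordinates of Lemma~\ref{lem:convex}, $\Gamma(X)$ has $(\eta_1,\dots,\eta_4)=(\eta-1,\,1,\,-1,\,1-\eta/G)$ with $\eta=E/X$. The segment from $\Gamma(X_0)$ to $\Gamma(X_2)$ contains a point with $\eta=E/X_1$, and at this point $T\le\Theta$ by the lemma. Its amplitude exceeds $X_1$, because $E/\eta$ is strictly convex. But for ideal switches,
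\[
\frac{h(X\zeta)}{X^2}=1-\zeta^2+\frac1X\sum_km_k\big(1-|\zeta-\eta_k|\big),
\]
and the sum is nonnegative and not identically zero. So $T$ increases strictly with $X$ at fixed $\eta_k$. This gives $T_+(X_1)<\Theta$, a contradiction.

\subsubsection{The range $0<E<E_3$}
A globally least current must vanish wherever a suitably shifted competitor does. The three-lobe states constructed above have arbitrarily short lobes. A globally least current would thus have distinct zeros arbitrarily close together. This is impossible, since it has finitely many zeros per period.

\subsubsection{The range $E_\triangle<E<E_{\max}$}
Here all states are single-lobe, and $\Theta<T_+(X_0)$. Suppose $y^\circ$ is globally least. The time shift must align the zeros, so $y^\circ\le y$ on $(0,\Theta)$ for every competitor. In particular, the amplitude $X^\circ$ is minimal.

If $X^\circ=X_0$, then $b^\circ=0$ and $J^\circ=0$. Also $a^\circ<X_0-X_p$, because $\Theta<T_+(X_0)$.

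If $X^\circ>X_0$, then $a^\circ=b^\circ=0$. Otherwise $T(X^\circ,0,0)<\Theta$ by (T3). The convex set of data satisfying \eqref{eq:box} with $X<X^\circ$ would then contain points with $T<\Theta$ and points with $T>\Theta$. It would thus contain a competitor of smaller amplitude.

In both cases \eqref{eq:closure} applies, and the current is positive at the primary edges. Moreover $J^\circ\ge0$, and at least one of $\alpha^\circ$ and $J^\circ$ is zero. If $J^\circ=0$, then $\varphi^\circ>0$. If $\alpha^\circ=0$, then $\varphi^\circ\ne0$, because $E<E_{\max}$.

Put $\alpha=\alpha^\circ+\varepsilon$ with $\varepsilon>0$ small, and keep $E$ fixed. Since $\varphi^\circ\ne0$, \eqref{eq:closure} determines nearby values of $\varphi$ and $J$ that are smooth in $\alpha$. We have $J>0$: when $J^\circ=0$, this holds because $\cos\alpha\sin\varphi$ decreases. The perturbed trajectory is therefore a competitor. Its amplitude and the time $\hat\delta$ of its secondary edge satisfy
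\begin{equation}\label{eq:delta}
(X+1+G)\,e^{j\hat\delta}=1+G+\frac E{2G}+jJ .
\end{equation}

\emph{Case $\alpha^\circ=0$.} By \eqref{eq:closure} and \eqref{eq:delta}, the quantities $\varphi$, $J$, $X$ and $\hat\delta$ change by $O(\varepsilon^2)$. Let $\theta^\circ$ be the time of the double primary edge of $y^\circ$. The competitor has its primary edges at $\theta^\circ\mp\varepsilon+O(\varepsilon^2)$. Up to the first of them, the two states differ by $O(\varepsilon^2)$. From there to $\theta^\circ$, we have $v-v^\circ=-1$. Thus $y(\theta^\circ)-y^\circ(\theta^\circ)=-\varepsilon+O(\varepsilon^2)<0$, a contradiction.

\emph{Case $\alpha^\circ>0$ and $J^\circ=0$.} Now $dJ/d\alpha>0$, so $\hat\delta$ is of exact order $\varepsilon$, while $X-X^\circ=O(\varepsilon^2)$. The nonnegative function $y-y^\circ$ has integral $2(X-X^\circ)=O(\varepsilon^2)$. On an interval of fixed positive length starting at $\hat\delta$, both states have $v=1-G$. There $y-y^\circ$ is a sinusoid of unit frequency, so the integral bound makes its amplitude $O(\varepsilon^2)$. However,
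\[
y(\hat\delta)-y^\circ(\hat\delta)=(X+1+G)\sin\hat\delta-(X^\circ+1-G)\sin\hat\delta\ge2G\sin\hat\delta ,
\]
which is of order $\varepsilon$. This contradiction completes the proof. \qed

\end{document}
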